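# Piecewise stationary strategies for continuous-time controlled Markov chains: near-optimality at every initial state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon control, discounted or not, of time-homogeneous continuous-time Markov chains with a bounded reward rate and no terminal reward. Losses are measured relative to the horizon times the reward bound. For a chain with $n\ge2$ states, we find a deterministic strategy with at most $N$ stationary pieces that loses at most $C\log(nN)/N$, simultaneously for every initial state and time. The constant is absolute: it does not depend on the transition rates, the action sets, the discount factor or the horizon. A birth chain with two actions shows that the worst-case loss has exact order $\min\{1,(\log n)/N\}$ once $n$ exceeds a constant multiple of $N^4$. For nonexplosive denumerable chains, possibly with unbounded rates, the loss can be given an exponential tail on the scale $1/N$ under any prescribed initial distribution. For such chains, however, no piecewise stationary strategy need be nearly optimal at all initial states.

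## 1 Introduction

The subject of this paper is how often a controller must change its decision rule in a finite horizon problem. We look for an answer that does not involve the transition rates and that holds at every initial state.

Prieto-Rumeau and Hernández-Lerma [9] treat discounted continuous-time Markov control processes with unbounded rates. Their nearly optimal strategies are stationary when the horizon is infinite, but only measurable in time when it is finite. They stress that dynamic programming gives optimality at every initial state, whereas linear programming gives it only at almost every state. We ask whether finitely many stationary strategies, used one after another, can replace a measurable one. For controlled Markov chains the answer turns on that distinction.

For finite state and action spaces, Miller [8] proved that some optimal strategy is piecewise stationary; see also [10]. This gives no bound on the number of pieces. The approximation schemes of [3], designed for time-bounded reachability, use a number of intervals at least proportional to the largest rate times the horizon. Replacing a horizon $m$ by a sum of $N$ exponential times, as in [1], produces $N$ stationary problems whatever the rates, but it moves the horizon by an amount of order $m/\sqrt N$. In discrete time, [2] determines the counter memory needed for reachability, which is linear in the number of states. The paper [11] compares the visitation counts of stationary and nonstationary strategies.

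Our main result is that, with $n$ states, $O(\varepsilon^{-1}\log(n/\varepsilon))$ deterministic stationary pieces give relative loss at most $\varepsilon$ at all initial states and times. For small $\varepsilon$ and $n\ge\varepsilon^{-5}$ this order cannot be improved, even with randomized pieces. The logarithm comes from the initial conditions: if only $l$ initial states at time zero are to be served, then $O(\varepsilon^{-1}\log 2l)$ pieces suffice, however large the chain.

The results concern bounded running rewards and discrete state spaces. The switching times are not equally spaced, and the absolute constants are very large.

The proof constructs a random piecewise stationary strategy. We first smooth the optimal state-action flow in time, and let it create new mass at a rate proportional to its instantaneous loss. We then fit stationary strategies under this flow, leaving a smaller but rougher remainder, and repeat. A second-order correction makes the remainders shrink faster than they roughen, so the total switching rate is finite. Because the created mass is part of the flow, the outcome is an exponential moment of the loss.

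Several ingredients are borrowed. Averaging translates of a value function is familiar from Krylov [6]. Splitting occupation measures into deterministic ones is classical; see [4]. The series in Lemma 5.2 is modeled on Khas'minskii's lemma [5]. The example is a quantitative instance of the continuity obstruction that Lamport [7] calls Buridan's principle.

Section 2 describes the model. Section 3 states the upper bounds and Section 4 the examples. Section 5 contains the lemmas on flows. The theorems are proved in Sections 6 and 7.

## 2 The control model

The state space $X$ is finite or denumerable. The action sets $A(x)$ are nonempty Borel spaces, and $\mathbb K:=\{(x,a):a\in A(x)\}$. The transition rates $q(y|x,a)$ and the reward rate $r(x,a)$ are measurable. The generator is $(L^av)(x):=\sum_y q(y|x,a)v(y)$.

**Strategies.** A Markov strategy is a measurable function with $\varphi(t,x)\in A(x)$. We write $x_t$ for the controlled chain, $a_t:=\varphi(t,x_t)$, and $E_{\varphi,s,x}$ for the expectation given $x_s=x$. A stationary strategy is a function $f$ with $f(x)\in A(x)$.

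Fix a horizon $m>0$. We write $\psi\in\Phi_N$ if $[0,m)$ can be divided into at most $N$ intervals $[t_i,t_{i+1})$, on each of which $\psi(t,\cdot)$ is a fixed stationary strategy. The division is the same for all states.

**Assumption A.**

(a) We have $q(y|x,a)\ge0$ for $y\ne x$, $\sum_yq(y|x,a)=0$, and $\sup_a|q(x|x,a)|<\infty$ for each $x$.

(b) The chain does not explode under any Markov strategy.

(c) $0<\|r\|:=\sup_{\mathbb K}|r|<\infty$.

Part (b) is automatic for finite $X$. It also follows from the drift condition in [9].

**The loss of a strategy.** Given a discount factor $\alpha\ge0$, put
$$V^m(\varphi,s,x):=E_{\varphi,s,x}\int_s^m e^{-\alpha(t-s)}r(x_t,a_t)\,dt,\qquad V^{*m}(s,x):=\sup_\varphi V^m(\varphi,s,x),$$
$$\Delta(\varphi,s,x):=V^{*m}(s,x)-V^m(\varphi,s,x).$$
Thus $0\le\Delta\le2\|r\|m$. In the terminology of [9], $\varphi$ is $\varepsilon$-optimal when $\Delta(\varphi,s,x)\le\varepsilon$ for all $s$ and $x$.

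## 3 Piecewise stationary strategies

**Theorem 3.1** *There is an absolute constant $C$ with the following property. If Assumption A holds and $X$ has $n\ge2$ states, then for every $N\ge1$ some $\psi\in\Phi_N$ satisfies*
$$\Delta(\psi,s,x)\le C\,\|r\|\,m\,\frac{\log(nN)}{N}\qquad\text{for all }0\le s\le m,\ x\in X.$$

The next result does not involve the size of the state space.

**Theorem 3.2** *There is an absolute constant $c>0$ with the following property. If Assumption A holds and $\nu$ is a probability measure on $X$, then for every $N\ge1$ some $\psi\in\Phi_N$ satisfies*
$$\sum_{x\in X}\nu(x)\exp\Big(\frac{cN\,\Delta(\psi,0,x)}{\|r\|\,m}\Big)\le2 .$$

In particular,
$$\Delta(\psi,0,x)\le \frac{\|r\|m}{cN}\log\frac2{\nu(x)}.$$
Taking $\nu$ uniform on $l$ states gives the bound mentioned in the introduction.

## 4 Examples

**A controlled birth chain.** Let $M\ge1$ be an integer, $X=\{-2,-2+1/M,\dots,0\}$, $A(x)=\{1,2\}$, $m=1$ and $\alpha=0$. From $x<0$ the chain jumps to $x+1/M$ at rate $aM$, and the reward rate is $-a$. The state $0$ is absorbing, with reward rate $a$.

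In this section the pieces may also be randomized. This means that in each state the rates and rewards are averaged over a distribution of actions.

**Theorem 4.1** *Let $\psi$ have at most $N$ stationary pieces, randomized or not, in the birth chain above.*

(i) $\max_x\Delta(\psi,0,x)\ge\frac12-3\cdot2^NM^{-1/2}$.

(ii) *If $M\ge(24N)^4$, then* $\sup_{s,x}\Delta(\psi,s,x)\ge\frac1{64}\min\{1,(\log M)/N\}$.

Let $e(n,N)$ be the supremum of
$$\inf_{\psi\in\Phi_N}\ \sup_{s,x}\ \frac{\Delta(\psi,s,x)}{\|r\|m}$$
over all models with $n$ states that satisfy Assumption A.

**Corollary 4.2** *There are absolute constants $c,C>0$ such that, for $n\ge3(24N)^4$,*
$$c\min\Big\{1,\frac{\log n}N\Big\}\le e(n,N)\le C\min\Big\{1,\frac{\log n}N\Big\}.$$

**A denumerable chain.** Miller's theorem has no counterpart for denumerable chains, even an approximate one.

**Corollary 4.3** *There is a denumerable chain with two actions, $\|r\|=2$, $m=1$ and $\alpha=1/10$, satisfying Assumption A and Assumption CMC of [9], in which no strategy with finitely many stationary pieces is $1/4$-optimal.*

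## 5 Preliminary results

In this section the model is *normalized*: $X$ and the sets $A(x)$ are finite, $\alpha=0$ and $\|r\|\le1$. The letter $C$ denotes absolute constants. Products, absolute values and inequalities of vectors are coordinatewise, and $\|\cdot\|_1$ denotes total mass.

A nonnegative $C^2$ vector function $G$ on $\mathbb R$ is called *$\kappa$-regular* if
$$|G'|\le\kappa G,\qquad |G''|\le\kappa^2G .$$
In that case $G(t)\le e^{\kappa|t-s|}G(s)$.

The probability density $k(z):=1/(\pi\cosh z)$ is $1$-regular. Since $e^{-|z|}\le\pi k(z)\le2e^{-|z|}$,
$$\int|z|k(z)\,dz\le2,\qquad\int e^{-2|z|}k(z)\,dz\ge\frac15,\qquad\int_{-1}^1k(z)\,dz\ge\frac13.\tag{1}$$

**The instantaneous loss.** Let $v(t,x)$ be the optimal reward on $[t,m]$, for every real $t\le m$, and put $v=0$ for $t\ge m$. By time homogeneity, $v$ is $1$-Lipschitz in $t$. For $t<m$ it solves the optimality equation $-\partial_tv=\max_a\{r+L^av\}$; see [8]. Define
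$$d(t,x,a):=-\partial_tv(t,x)-r(x,a)-L^av(t,x)\ge0\qquad(t<m),$$
and $d:=0$ for $t\ge m$. Fix a measurable $\varphi^*$ with $d(t,x,\varphi^*(t,x))=0$ for all $t$ and $x$.

The function $d$ grows at most linearly in $|t|$, so
$$g(t,x,a):=\int k(z)\,d(t+z,x,a)\,dz$$
is finite and $1$-regular. We allow strategies to start at any real time and to run forever, and we put $\Delta(\varphi,s,x):=0$ for $s>m$.

**Lemma 5.1** *For every Markov strategy $\varphi$, every $x$ and all real $s,z$,*
$$\Big|E_{\varphi,s,x}\int_s^\infty g(t+z,x_t,a_t)\,dt-\Delta(\varphi,s,x)\Big|\le2|z|+4.$$

*Proof.* Dynkin's formula gives
$$E_{\varphi,s,x}\int_s^\infty d(t+z,x_t,a_t)\,dt=v(s+z,x)-E_{\varphi,s,x}\int_s^\infty r(x_t,a_t)1_{\{t+z<m\}}\,dt .$$
The right side is $2$-Lipschitz in $z$ and equals $\Delta(\varphi,s,x)$ at $z=0$. Average it against $k$ and use (1). ∎

**Flows.** We work with vectors $G=(G^o,G^b)\in\mathbb R^{\mathbb K}\times\mathbb R^{\mathbb K}$. The first component is an occupation measure, and the second is a rate of creation of mass. Define $\hat G,\mathcal LG\in\mathbb R^X$ by
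$$\hat G(y):=\sum_aG^o(y,a),\qquad \mathcal LG(y):=\sum_{x,a}G^o(x,a)q(y|x,a)+\sum_aG^b(y,a).$$
Convolutions act on the time variable.

**Lemma 5.2** *Let $\xi_0$ be a finite measure on $\mathbb R\times X$. There are $4$-regular functions $G$ and $\sigma$ such that*
$$\hat G'=\mathcal LG+\sigma,\qquad\sigma\ge k*\xi_0,\qquad G^b=\frac{gG^o}{160},\qquad\int\|G^b(t)\|_1\,dt\le\|\xi_0\|_1 .$$

*Proof.* For a finite measure $\xi$ on $\mathbb R\times X$, put
$$p_\xi(t,y,a):=\int_{\{s\le t\}}P_{\varphi^*,s,x}(x_t=y,\ a_t=a)\,\xi(ds,dx),$$
$$F_\xi:=k*p_\xi,\qquad\beta_\xi(t,x):=\sum_a(gF_\xi)(t,x,a).$$
Then $F_\xi$ is $1$-regular, while $gF_\xi$ and $\beta_\xi$ are $2$-regular. Since $\varphi^*$ has no loss, Lemma 5.1 gives
$$\int\|\beta_\xi(t)\|_1dt\le\|\xi\|_1\int k(z)(2|z|+4)\,dz\le8\|\xi\|_1 .$$

Define $\xi_{l+1}:=\frac1{16}\beta_{\xi_l}\,dt$ and $\xi:=\sum_{l\ge0}\xi_l$, and write $\beta:=\beta_\xi$. Then $\|\xi\|_1\le2\|\xi_0\|_1$ and, by linearity, $\xi=\xi_0+\frac1{16}\beta\,dt$. Set
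$$G^o:=F_\xi,\qquad G^b:=gF_\xi/160,\qquad\sigma:=k*\xi-\beta/160 .$$
The forward equation for $p_\xi$, convolved with $k$, is $\hat G'=\mathcal LG+\sigma$. Also $\int\|G^b\|_1dt\le\|\xi_0\|_1/10$.

By (1) and the regularity of $\beta$, we have $k*\beta\ge\beta/5$. Therefore $\sigma\ge k*\xi_0+\beta/160$, and hence $k*\xi\le2\sigma$. It follows that $|\sigma^{(i)}|\le(2+2^i)\sigma\le4^i\sigma$ for $i=1,2$. ∎

We shall use only measures $\xi_0$ that charge every state, so that $\sigma>0$. Each coordinate of $G^o$ is either always positive or identically zero. We delete from $\mathbb K$ the pairs of the second kind. Every state keeps an action, since $\hat G(\cdot,x)\equiv0$ would contradict the flow equation. Thus we may assume $G^o>0$.

**Labels.** A *label* is a pair $\zeta=(f,\gamma)$, where $f$ is a stationary strategy and $\gamma:\mathbb K\to[0,\infty)$. For $\rho\in\mathbb R^X$ and $\theta\ge0$, define $\rho P^\zeta_\theta$ by
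$$(\rho P^\zeta_\theta)^o(y,a):=\sum_x\rho(x)\,E_{f,0,x}\Big[e^{\int_0^\theta\gamma(x_u,a_u)du};\ x_\theta=y,\ a_\theta=a\Big],\qquad(\rho P^\zeta_\theta)^b:=\gamma\,(\rho P^\zeta_\theta)^o .$$
These operators are positive, and $\frac d{d\theta}\widehat{\rho P^\zeta_\theta}=\mathcal L(\rho P^\zeta_\theta)$.

Given $\lambda>0$, put $R^\zeta:=\int_0^\infty e^{-\lambda\theta}P^\zeta_\theta\,d\theta$. When this integral converges,
$$\lambda\widehat{\rho R^\zeta}-\mathcal L(\rho R^\zeta)=\rho.\tag{2}$$

**Lemma 5.3** *Suppose that $B\ge0$, $B^o>0$ and $\sigma:=\lambda\hat B-\mathcal LB>0$. Let $\gamma:=B^b/B^o$. Then*
$$B=\sum_fp_f\,\sigma R^{(f,\gamma)}+Z .$$
*Here $(p_f)$ is a probability vector carried by strategies for which $R^{(f,\gamma)}$ converges, and $Z\ge0$ satisfies $Z^b=\gamma Z^o$ and $\lambda\hat Z=\mathcal LZ$.*

*Proof.* The vector $B^o$ lies in the polyhedron of those $O\ge0$ for which
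$$\sum_{x,a}O(x,a)\big[(\lambda-\gamma(x,a))1_{\{x=y\}}-q(y|x,a)\big]=\sigma(y)\qquad(y\in X).$$
So $B^o$ is a convex combination of vertices plus an element $Z^o$ of the recession cone.

A vertex has at most $|X|$ nonzero coordinates. It charges every state $y$, since otherwise the left side above is nonpositive. Hence it uses exactly one action $f(y)$ at each state. Regarded as a row vector $u>0$, it solves $u(\lambda-T)=\sigma$, where $T$ is the generator of $f$ plus the diagonal matrix with entries $\gamma(y,f(y))$.

For some $\eta>0$ we have $uT\le(\lambda-\eta)u$, and therefore $ue^{\theta T}\le e^{(\lambda-\eta)\theta}u$. Thus $R^{(f,\gamma)}$ converges, and the vertex equals $(\sigma R^{(f,\gamma)})^o$. Multiplying by $\gamma$ gives the second components. ∎

**Fitting stationary strategies under a flow.** Given $0<\varepsilon<1$ and $\kappa\ge1$, put
$$\mu:=\varepsilon^{13},\qquad h:=\varepsilon^{24}/\kappa,\qquad\lambda:=\kappa\varepsilon^{-37},\qquad\kappa^+:=\kappa\varepsilon^{-11}.\tag{3}$$
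Note that $\lambda h=1/\mu$.

A *schedule* is a countable indexed family of labels $\zeta=(f_\zeta,\gamma_\zeta)$, together with continuous weights $w_\zeta(t)\ge0$ that sum to one. Only finitely many weights may be nonzero on each bounded interval. For $u:\mathbb R\to[0,\infty)^X$ define
$$\mathcal Y[u](t):=(1-\mu)\sum_\zeta\int_0^he^{-\lambda\theta}\Big(1-\frac\theta h\Big)\,w_\zeta(t-\theta)\,u(t-\theta)P^\zeta_\theta\,d\theta,$$
$$\mathcal E[u](t):=\frac{1-\mu}h\sum_\zeta\int_0^he^{-\lambda\theta}\,w_\zeta(t-\theta)\,\widehat{u(t-\theta)P^\zeta_\theta}\,d\theta .$$
For continuous $u$, differentiation shows that $Y:=\mathcal Y[u]$ satisfies
$$\hat Y'=\mathcal LY-\lambda\hat Y+(1-\mu)u-\mathcal E[u].\tag{4}$$

The next lemma is the main step. What matters is that $\mu\kappa^+/\kappa=\varepsilon^2$ is small.

**Lemma 5.4** *There are absolute constants $\varepsilon_*,C_*>0$ with the following property. Let $\varepsilon\le\varepsilon_*$ and $c>0$. Let $G$ and $\rho$ be $\kappa$-regular, with*
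$$\hat G'=\mathcal LG-\lambda\hat G+\rho,\qquad\rho\ge\tfrac\lambda2\hat G,\qquad G^o>0,\qquad G^b\ge c\,gG^o.\tag{5}$$
*Put $c^+:=(1-C_*\varepsilon)c$. Then there is a schedule such that:*

(i) *$\gamma_\zeta\ge c^+g(t)$ whenever $w_\zeta$ is positive somewhere in $[t-h,t]$.*

(ii) *For every $\lambda^+\ge2\lambda$, the functions*
$$G^+:=G-\mathcal Y[\rho],\qquad\rho^+:=\mu\rho+\mathcal E[\rho]+(\lambda^+-\lambda)\hat G^+$$
*are $\kappa^+$-regular and satisfy (5) with $\lambda^+$ and $c^+$ in place of $\lambda$ and $c$.*

*Proof.* Change the unit of time so that $\kappa=1$. This rescales $q$, $\rho$, $G^b$ and $c$, and leaves $g$ $1$-regular. Derivatives of order $i$ are taken for $i=0,1,2$ unless we say otherwise.

Let $\chi$ be the centered B-spline of degree 26, that is, the 27-fold convolution of $1_{[-1/2,1/2]}$. It is supported in $[-14,14]$ and satisfies
$$\sum_{l\in\mathbb Z}\chi(t-l)=1,\qquad\sum_{l\in\mathbb Z} l\,\chi(t-l)=t.$$
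It is positive inside its support and vanishes to order exactly 26 at the endpoints. Hence $|\chi^{(i)}|\le C\chi^{1-i/26}$. Treating the cases $\chi\ge\mu$ and $\chi<\mu$ separately, we get
$$|\chi^{(i)}|\le C\varepsilon^{-i/2}(\chi+\mu).\tag{6}$$

*Step 1: interpolation.* Let $\ell\le1/2$. Suppose that $B$ is a $C^2$ function such that, with $\sigma:=\lambda\hat B-\mathcal LB$,
$$|B-G|\le G/2,\qquad|B''|\le bG,\qquad|\sigma-\rho|\le\ell\rho .$$
At each time $t_l:=l\ell$, Lemma 5.3 gives $B(t_l)=\sigma(t_l)K_l+Z_l$, where $K_l$ is a convex combination of operators $R^\zeta$. Put $\chi_l(t):=\chi(t/\ell-l)$ and
$$I(t):=\sum_l\chi_l(t)\,\big(\rho(t)K_l+Z_l\big).$$
By (2), $\lambda\hat I-\mathcal LI=\rho$. We claim that
$$|(I-B)^{(i)}|\le C(\ell+b\ell^2)\,\ell^{-i}\,G.\tag{7}$$

To see this, write
$$I-B=\sum_l\chi_l\,\big(\rho-\sigma(t_l)\big)K_l+\Big[\sum_l\chi_lB(t_l)-B\Big].$$
For $|t-t_l|\le15\ell$ we have
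$$|\rho(t)-\sigma(t_l)|\le C\ell\,\sigma(t_l),\qquad|\rho^{(i)}(t)|\le C\sigma(t_l),\qquad\sigma(t_l)K_l+Z_l\le CG(t).\tag{8}$$
Since $K_l$ is positive, the $i$th derivative of the first sum is at most $C\ell^{1-i}G$ in absolute value.

The expression in brackets vanishes when $B$ is affine. We may therefore subtract from $B$ its first-order Taylor polynomial at the point under consideration. This bounds the $i$th derivative of the bracket by $Cb\ell^{2-i}G$, and (7) follows.

*Step 2: correction.* Apply Step 1 to $B=G$, with $\ell=\varepsilon^5$ and $b=1$. This is allowed because $\sigma=\rho-\hat G'$ and $|\hat G'|\le2\rho/\lambda$. Call the result $I_1$.

Next put $p:=\varepsilon^4$ and
$$B:=\frac{G-(1-p)I_1}{p}.$$
By (7), $|(B-G)^{(i)}|\le C\varepsilon^{1-5i}G$. Moreover $\lambda\hat B-\mathcal LB=\rho-\hat G'/p$, which differs from $\rho$ by at most $2\varepsilon^{33}\rho$. For small $\varepsilon$, Step 1 therefore applies to $B$ with $\ell=\varepsilon^{10}$ and $b=C\varepsilon^{-9}$. Call the result $I_2$.

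The function $I:=(1-p)I_1+pI_2$ satisfies $I-G=p(I_2-B)$. Hence
$$|(I-G)^{(i)}|\le C\varepsilon^{14-10i}G.\tag{9}$$

Expanding the convex combinations, we obtain
$$I(t)=\sum_\zeta w_\zeta(t)\big(\rho(t)R^\zeta+Z_\zeta\big).$$
Here each $w_\zeta$ equals a constant $\pi_\zeta$ times one of the functions $\chi_l$. The constant is $1-p$ or $p$ times a probability from Lemma 5.3, and $Z_\zeta$ is the corresponding $Z_l$. The weights sum to one, and they define our schedule.

Call $\zeta$ *active at $t$* if $w_\zeta$ is positive somewhere in $[t-h,t]$. The active labels come from a bounded number of times $t_l$, so (8) gives
$$\sum_{\zeta\text{ active at }t}\pi_\zeta\big(\rho(t)R^\zeta+Z_\zeta\big)\le CG(t).\tag{10}$$
In both applications of Step 1, $|B-G|\le C\varepsilon G$. Thus an active label has $\gamma_\zeta\ge(1-C\varepsilon)c\,g(t_l)$, with $|t-t_l|\le15\varepsilon^5$. Since $g$ is $1$-regular, (i) follows.

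*Step 3: the remainder.* Let
$$R_0^\zeta:=\int_0^he^{-\lambda\theta}(1-\theta/h)P^\zeta_\theta\,d\theta\le R^\zeta,\qquad \tau_\zeta:=w_\zeta\rho.$$
Then $\mathcal Y[\rho]=(1-\mu)(I-H-\Lambda)$, where
$$H(t):=\sum_\zeta w_\zeta(t)\big(\rho(t)(R^\zeta-R^\zeta_0)+Z_\zeta\big)\ge0,$$
$$\Lambda(t):=\sum_\zeta\int_0^he^{-\lambda\theta}\Big(1-\frac\theta h\Big)\big[\tau_\zeta(t)-\tau_\zeta(t-\theta)\big]P^\zeta_\theta\,d\theta .$$

We have $|\tau_\zeta^{(i)}|\le C\varepsilon^{-10i}\pi_\zeta\rho$. Also, $\tau''_\zeta$ is the sum of two terms. The first, $w_\zeta\rho''$, is bounded by $\pi_\zeta\rho$. The second, $w''_\zeta\rho+2w'_\zeta\rho'$, has derivative bounded by $C\varepsilon^{-30}\pi_\zeta\rho$. Since $h=\varepsilon^{24}$, (10) yields
$$|\Lambda^{(i)}|\le C\varepsilon^{14-10i}G.\tag{11}$$
From (6) and (10) we also get
$$|H^{(i)}|\le C\varepsilon^{-21i/2}(H+\mu G).\tag{12}$$

Put $J:=\mu G+(1-\mu)H$. Then $G^+=J+(1-\mu)(G-I+\Lambda)$. By (9) and (11),
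$$|(G^+-J)^{(i)}|\le C\varepsilon^{1-10i}\mu G .$$
In particular $|G^+-J|\le C\varepsilon J$, so $G^+\ge\mu G/2$. Together with (12), this shows that $G^+$ is $C\varepsilon^{-21/2}$-regular. For small $\varepsilon$ it is therefore $(\kappa^+/2)$-regular.

The bound on $\gamma_\zeta$ from Step 2 gives $J^b\ge(1-C\varepsilon)c\,gJ^o$. Hence $(G^+)^b\ge c^+g(G^+)^o$ if $C_*$ is large enough.

Finally, (10) and $1/h=\lambda\mu$ give, for $i=1,2$,
$$|\mathcal E[\rho]^{(i)}|\le C\varepsilon^{-10i}\lambda\mu\hat G\le(\kappa^+/2)^i\lambda\hat G^+ .$$
As $\lambda\le\lambda^+-\lambda$, it follows that $\rho^+$ is $\kappa^+$-regular. Clearly $\rho^+\ge\lambda^+\hat G^+/2$. Subtracting (4) from (5) gives the flow equation for $G^+$. ∎

## 6 Proof of results in Section 3

We continue with a normalized model. Fix a finite measure $\xi_0$ that charges every state, and let $G_0$ and $\sigma$ be given by Lemma 5.2.

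Put $\varepsilon_j:=2^{-j}\varepsilon_0$. The absolute constant $\varepsilon_0\le\min\{\varepsilon_*,1/2\}$ is chosen so that $\sum_jC_*\varepsilon_j\le1/2$, which gives $\prod_j(1-C_*\varepsilon_j)\ge1/2$. Write
$$\Pi_j:=\varepsilon_0\cdots\varepsilon_{j-1}\quad(\Pi_0:=1),\qquad\kappa_j:=4\Pi_j^{-11},$$
and define $\mu_j,h_j,\lambda_j$ by (3). Then
$$\lambda_j=2^{37j}\Pi_j^{-11}\lambda_0,\qquad\mu_0\cdots\mu_{j-1}=\Pi_j^{13},\qquad\sum_j2^{38j}\Pi_j<\infty.\tag{13}$$

Start from $\rho_0:=\sigma+\lambda_0\hat G_0$ and $c=1/160$, and apply Lemma 5.4 repeatedly. For each *level* $j\ge0$ we obtain a schedule, its operators $\mathcal Y_j,\mathcal E_j$, and nonnegative functions $G_j,\rho_j$ with
$$\rho_{j+1}=\mu_j\rho_j+\mathcal E_j[\rho_j]+(\lambda_{j+1}-\lambda_j)\hat G_{j+1},\qquad\sum_{i\ge j}\mathcal Y_i[\rho_i]\le G_j.\tag{14}$$
Every label active at time $t$ has $\gamma_\zeta\ge c_1g(t)$, where $c_1:=1/320$.

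**The random strategy.** Let $\mathcal N_0,\mathcal N_1,\dots$ be independent Poisson processes with rates $\lambda_j-\lambda_{j-1}$, where $\lambda_{-1}:=0$. The strategy is generated by *calls*. A call at level $j$ and time $t$ is treated as follows, using fresh randomness.

- With probability $\mu_j$, it is followed at once by a call at level $j+1$.
- Otherwise a label $\zeta$ is drawn from the schedule of level $j$, with probabilities $w_\zeta(t)$, and $f_\zeta$ is put into force.

In the second case the piece ends at the next point of $\mathcal N_0\cup\dots\cup\mathcal N_j$, or expires after a time uniform on $[0,h_j]$, whichever comes first. If a point of $\mathcal N_i$ ends it, the next call is at level $i$. If it expires, the next call is at level $j+1$.

None of this depends on the controlled chain, and every piece has length at most one.

**Lemma 6.1** *Start with a call at level $0$ at time $S$.*

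(a) *For $T\ge0$, the sum of $\Pi_j^{-1}$ over all calls in $[S,S+T]$, where $j$ is the level of the call, has mean at most $C(1+T)$. In particular, calls do not accumulate.*

(b) *If $S$ has a density bounded by one, then the calls at level $j$ have intensity at most $2\lambda_j$.*

*Proof.* Say that a call at level $j$ *descends* if it is passed on at once or its piece expires. This has probability at most $\mu_j+1/(\lambda_jh_j)=2\mu_j$.

A descent produces a call at level $j+1$ and begins a stay at levels above $j$. The stay ends at the latest at the next point of $\mathcal N_0\cup\dots\cup\mathcal N_j$. Every other call at level $j+1$ is a point of $\mathcal N_{j+1}$ during such a stay. The mean number of these per stay is at most $(\lambda_{j+1}-\lambda_j)/\lambda_j$.

Thus the mean number of calls in $[S,S+T]$ is multiplied by at most $2\mu_j\lambda_{j+1}/\lambda_j$ from level $j$ to level $j+1$. At level $0$ it is at most $1+\lambda_0T$. At level $j$ it is therefore at most $(1+\lambda_0T)2^{38j}\Pi_j^2$, and (13) gives (a).

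For (b), the intensity at level $0$ is at most $1+\lambda_0\le 2\lambda_0$. If it is at most $2\lambda_j$ at level $j$, then at level $j+1$ it is at most $4\mu_j\lambda_j+\lambda_{j+1}-\lambda_j\le2\lambda_{j+1}$. ∎

Start with a call at level $j$ at time $t$, with $x_t=x$, and put
$$U_j(t,x):=E\exp\Big(c_1\int_t^\infty g(u,x_u,a_u)\,du\Big).$$
The expectation is over both the strategy and the chain.

**Lemma 6.2** *We have $U_j\le\Pi_j^{-13}U_0$ and*
$$\sum_x\int(k*\xi_0)(t,x)\,U_0(t,x)\,dt\le2\|\xi_0\|_1 .$$

*Proof.* A call at level $0$ is passed at once to level $j$ with probability $\Pi_j^{13}$. This gives the first assertion.

For the second, start with a call at level $0$, and integrate the initial time and state against $\sigma(t,x)\,dt$. Give the trajectory the weight
$$W_u:=\exp\int_t^u\gamma(x_s,a_s)\,ds,$$
where $\gamma$ belongs to the label in force at time $s$.

Let $b_j^l$ be the weighted intensity, in time and state, of those among the first $l$ calls that are at level $j$. By the Markov property, the pieces started by these calls have weighted flow $\mathcal Y_j[b_j^l]$, and they expire with weighted intensity $\mathcal E_j[b_j^l]$. Hence $b^0_j=0$ and
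$$b_0^{l+1}=\sigma+\lambda_0\sum_{i\ge0}\widehat{\mathcal Y_i[b_i^l]},$$
$$b_{j+1}^{l+1}=\mu_jb_j^l+\mathcal E_j[b_j^l]+(\lambda_{j+1}-\lambda_j)\sum_{i>j}\widehat{\mathcal Y_i[b_i^l]} .$$

By (14) and induction on $l$, we get $b_j^l\le\rho_j$ for all $j$ and $l$. Letting $l\to\infty$, the total weighted flow is at most $\sum_j\mathcal Y_j[\rho_j]\le G_0$. Since $W_\infty-1=\int\gamma W\,du$, the second components give
$$\sum_x\int\sigma(t,x)\,E_{t,x}[W_\infty-1]\,dt\le\int\|G_0^b(t)\|_1\,dt\le\|\xi_0\|_1 .$$
It remains to use $\gamma\ge c_1g$ and $\sigma\ge k*\xi_0$. ∎

**Reduction to a normalized model.** Let $X$ be finite. Discounting is equivalent to jumping at rate $\alpha$ to one additional absorbing state with zero reward. So we may take $\alpha=0$.

Given $\eta>0$, Assumption A lets us choose finite action sets that form an $\eta$-net, in the $\ell^1$ norm, for the vectors $(q(\cdot|x,a),r(x,a))$. The value function $v$ of the restricted model satisfies
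$$\partial_tv+r+L^av\le\eta(1+\|r\|m)$$
for all the original actions. By Dynkin's formula, $0\le V^{*m}-v\le\eta m(1+\|r\|m)$, and this error is arbitrarily small.

Finally, changing the units of time and reward makes $\|r\|\le1$ and turns the horizon into any prescribed $m'$. Losses in the original units are $\|r\|m/m'$ times the new ones.

**Proof of Theorem 3.1.** We show that in a normalized model with $m\ge2$, some strategy with at most $C_0m$ pieces has loss at most $C\log(nm)$ everywhere, where $C_0$ is absolute. For $N\ge2C_0$ the theorem then follows on taking $m'=N/C_0$. For smaller $N$ it follows from $\Delta\le2\|r\|m$.

Let $\xi_0$ be Lebesgue measure on $[-1,m+1]$ times counting measure on $X$. By (1) and Lemma 6.2,
$$\sum_x\int_0^mU_0(t,x)\,dt\le12nm .$$

Let $S$ be uniform on $[0,1]$. Let $\psi$ use $\varphi^*(0,\cdot)$ on $[0,S)$, and then follow the random strategy from a call at level $0$ at time $S$. Write $(T,j)$ for a call at time $T$ and level $j$. Given the calls up to and including this one, Lemma 5.1 and Jensen's inequality bound the conditional mean of $e^{c_1\Delta(\psi,T,x)}$ by $e^{4c_1}U_j(T,x)$. Lemmas 6.1(b) and 6.2, with (13), now give
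$$E\sum_{(T,j):\,T\le m}\Pi_j^{25}\sum_xe^{c_1\Delta(\psi,T,x)}\le Cnm\sum_j\lambda_j\Pi_j^{12}\le Cnm .$$

By this estimate, Lemma 6.1(a) and Markov's inequality, some realization of $\psi$ satisfies both
$$\sum_{(T,j):\,T\le m}\Pi_j^{-1}\le Cm\qquad\text{and}\qquad\sum_{(T,j):\,T\le m}\Pi_j^{25}\sum_xe^{c_1\Delta(\psi,T,x)}\le Cnm .$$
Fix it. The first inequality bounds the number of pieces by $C_0m$, and shows that $\Pi_j\ge1/(Cm)$ at every call. The second then gives
$$\Delta(\psi,T,x)\le D:=C\log(nm)\tag{15}$$
for every call time $T\le m$ and every $x$. This also holds trivially at $T=m$.

It remains to treat initial times inside a piece. For $s+\theta\le m$, put
$$\delta_f(s,\theta,x):=v(s,x)-E_{f,0,x}\Big[\int_0^\theta r(x_u,a_u)\,du+v(s+\theta,x_\theta)\Big].$$
This is $2$-Lipschitz in $s$. If $\psi$ uses $f$ on $[s,s+\theta)$, then
$$\Delta(\psi,s,x)=\delta_f(s,\theta,x)+E_{f,0,x}\,\Delta(\psi,s+\theta,x_\theta).\tag{16}$$

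Suppose that $s$ lies in a piece $[T,T')\subseteq[S,m)$, and let $\theta:=T'-s$. By (15) and (16), $\delta_f(T,\theta,x)\le D$. Since $s-T\le1$, we get $\delta_f(s,\theta,x)\le D+2$. Using (15) at $T'$ and (16) again, $\Delta(\psi,s,x)\le2D+2$.

On the initial piece, $f=\varphi^*(0,\cdot)$ satisfies $r+L^{f}v(0,\cdot)=-\partial_tv(0,\cdot)\ge-1$. Dynkin's formula and the Lipschitz property of $v$ give $\delta_f(s,S-s,x)\le3$. Hence $\Delta(\psi,s,x)\le D+3$ there. ∎

**Proof of Theorem 3.2.** Consider first a normalized model with $m\ge1$. Let $\nu'$ be the average of $\nu$ and the uniform distribution on $X$, and take $\xi_0$ to be the unit mass at time $0$ times $\nu'$.

Draw $S$ with density $k$, and start the random strategy with a call at level $0$ at time $S$. Let $\psi(t,\cdot)$ be the rule in force at time $S+t$. Lemma 5.1 with $z=S$, Jensen's inequality and Lemma 6.2 give
$$E\sum_x\nu(x)\exp\big(c_1[\Delta(\psi,0,x)-2|S|-4]\big)\le4 .$$

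Each of the following events has probability at least $3/4$:

- the sum above is at most $16$;
- $|S|\le8$;
- $\psi$ has at most $C_0m$ pieces in $[0,m)$, for a suitable absolute constant $C_0$.

A realization in all three satisfies $\sum_x\nu(x)e^{c_1\Delta(\psi,0,x)}\le18$. By Jensen's inequality,
$$\sum_x\nu(x)e^{c_1\Delta(\psi,0,x)/5}\le18^{1/5}<1.8 .$$
Taking $m'=N/C_0$ in the reduction proves the theorem for finite $X$ and $N\ge C_0$, with $1.8$ in place of $2$. For smaller $N$, decrease $c$ and use $\Delta\le2\|r\|m$.

Now let $X$ be denumerable. Choose a finite set $X_1$ with $\nu(X\setminus X_1)e^{2cN}\le1/10$. For a finite set $X_2\supseteq X_1$, replace the complement of $X_2$ by one absorbing state with reward rate $-\|r\|$. This can only lower the reward of a strategy. By Assumption A(b), for each fixed strategy and initial state the reduction tends to zero as $X_2\uparrow X$. So the optimal rewards at time zero converge on $X_1$.

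Apply the finite case to a large $X_2$, with $\nu$ conditioned on $X_1$. Extend the resulting strategy outside $X_2$ by a fixed stationary rule. The states of $X_1$ contribute at most $1.9$ to the sum in the theorem, and the others at most $0.1$. ∎

## 7 Proof of results in Section 4

**Proof of Theorem 4.1.** Extend the chain to $M^{-1}\mathbb Z$, with jumps of size $1/M$ at rate $aM$ everywhere. At positive states use the reward and the strategy of the state $0$. Below $-2$ use the action $1$. This changes no expected reward from the original states.

Since $r(x,a)=(L^a|\cdot|)(x)$, we have
$$V^1(\varphi,s,x)=E_{\varphi,s,x}|x_1|-|x| .$$

Put $y_t:=x_t+\frac32(1-t)$. This process has drift in $[-\frac12,\frac12]$, its martingale part has variance at most $2/M$, and $y_1=x_1$. One of the two constant actions therefore achieves $E|x_1|\ge(1-s)/2$. On the other hand, for $s\le t\le1$ every strategy satisfies
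$$E|x_1|\le E|y_t|+\frac{1-t}2+\sqrt{2/M}.$$
Consequently,
$$\Delta(\psi,s,x)\ge\frac{t-s}2-E_{\psi,s,x}|y_t|-\sqrt{2/M}.\tag{17}$$

Consider one stationary piece, of duration $\theta\le1$, with mean action $a(x)\in[1,2]$ at the state $x$. Let $u$ be a continuous piecewise linear function with slope $1/a(x)$ on $[x,x+1/M]$. Then $u(x_t)-u(x_0)-t$ is a martingale with variance at most $1/M$. The map
$$\Psi(z):=u^{-1}(u(z)+\theta)$$
is $2$-Lipschitz and satisfies $z+\theta\le\Psi(z)\le z+2\theta$. Moreover,
$$E|x_\theta-\Psi(x_0)|\le2M^{-1/2}.$$

Suppose that $[s,t)$ is covered by at most $j$ pieces, and let $\bar\Psi$ be the composition of their maps. It is $2^j$-Lipschitz, and induction gives
$$E_{\psi,s,x}|x_t-\bar\Psi(x)|\le2(2^j-1)M^{-1/2}.$$
By continuity, some $z\in[-2,0]$ satisfies $\bar\Psi(z)=-\frac32(1-t)$. Take a state $x$ within $1/M$ of $z$. Then (17) yields
$$\Delta(\psi,s,x)\ge\frac{t-s}2-3\cdot2^jM^{-1/2}.\tag{18}$$
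The choice $s=0$, $t=1$, $j=N$ proves (i).

For (ii), let $j:=\min\{N,\lfloor\frac14\log_2M\rfloor\}\ge1$. Divide the pieces into at most $2N/j$ groups, each of at most $j$ consecutive pieces. Some group has length at least $j/(2N)$. On that group, (18) gives
$$\Delta(\psi,s,x)\ge\frac j{4N}-3M^{-1/4}\ge\frac j{8N}\ge\frac1{64}\min\Big\{1,\frac{\log M}N\Big\}.\qquad∎$$

**Proof of Corollary 4.2.** The upper bound follows from Theorem 3.1, since $N\le n$ and $\Delta\le2\|r\|m$. For the lower bound apply Theorem 4.1(ii) with $M=\lfloor(n-1)/2\rfloor$, adding an isolated state if $n$ is even. ∎

**Proof of Corollary 4.3.** Take the disjoint union of the birth chains for $M=1,2,\dots$. Let $W:=M$ and $W':=M^2$ on the $M$th component. Both functions are annihilated by the generator, $W$ has finite level sets, and $|q(x|x,a)|W(x)\le2W'(x)$. The action sets are finite and the reward is bounded. Hence Assumption A and Assumption CMC of [9] hold.

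Discounting at rate $\alpha$ changes each expected reward by at most $\alpha$. Letting $M\to\infty$ in Theorem 4.1(i), every strategy with finitely many stationary pieces satisfies
$$\sup_x\Delta(\psi,0,x)\ge\frac12-2\alpha>\frac14.\qquad∎$$
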